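# Single-Unit Commitment with Ramping Constraints and Arbitrary Convex Costs in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Single-Unit Commitment problem (1UC) over $n$ periods, with time-varying output and ramping limits and arbitrary start-up costs. The algorithm of Frangioni and Gentile solves an Economic Dispatch (ED) problem for every interval of periods, and takes $O(n^3)$ time for simple cost functions. For arbitrary convex costs, known only through their values, and integer limits, we find a feasible solution within $\varepsilon$ of the optimum in time $n^2$ times a factor polylogarithmic in $n$, $1/\varepsilon$ and the magnitude of the data. We prove that $\Omega(n^2)$ function evaluations are necessary, and that tabulating the (ED) values requires $\Omega(n^3)$. For simple costs, such as convex quadratics, we compute all the (ED) values and solve (1UC) exactly in $O(n^2)$ arithmetic operations, which is optimal when start-up costs are arbitrary.

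**Keywords:** *Dynamic Programming, Unit Commitment, Ramping Constraints, Oracle Complexity*

## 1 Introduction

In the Single-Unit Commitment problem (1UC) one decides in which of $n$ periods a thermal unit runs, and how much it produces, at least total cost. The unit has output limits, minimum up- and down-times and start-up costs. Lagrangian methods for a fleet of units solve one such problem per unit at every iteration, so its complexity matters.

Ramping constraints couple the outputs of consecutive periods. The cost of running from period $h$ to period $k$ is then the value $z_{hk}$ of a convex program, the Economic Dispatch (ED) problem. Fan, Guan and Zhai [8] built a dynamic program on these values for piecewise-linear costs. Frangioni and Gentile [9] extended it to convex costs. For simple functions, such as quadratics, they compute all the $z_{hk}$ in $O(n^3)$ time, and a best schedule in a further $O(n^3)$.

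The second phase has since been reduced to $O(n^2)$; see Pan, Zhou and Guan [13], whose total remains cubic because of the first phase. They also give a linear-time algorithm for a piecewise-linear case with time-invariant limits. Wuijts, van den Akker and van den Broek [16] work with the minimum of explicitly represented value functions, and observe linear growth in experiments. A similar pruning is used in changepoint detection [12]. In regression, Agarwal, Phillips and Sadri [2] carry out essentially the recursion of [9], for quadratic costs without output limits, in $O(n\log n)$ time per starting period. This leads to $O(n^2\log n)$ for the whole table.

These methods need a compact representation of sums of cost functions, and for general convex costs we know of no subcubic bound. We show that none can be obtained by tabulating the $z_{hk}$. Our main result avoids the table: a nearly linear number of dispatch problems is enough. For integer limits, this gives an $\varepsilon$-optimal solution in nearly quadratic time, which is best possible up to logarithmic factors. For simple costs we also compute the whole table exactly, in constant amortized time per entry.

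Section 2 gives the formulation and the results. Section 3 describes the dynamic programming procedure, and Section 4 solves the dispatch problems. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Formulation

We use the model of [9]. Period $t\in\{1,\dots,n\}$ has output limits $0\le l^t\le u^t$, start-up and shut-down limits $\bar l^t,\bar u^t\in[l^t,u^t]$, and ramping limits $\Delta^t_+,\Delta^t_-\ge0$. Its cost $f^t$, which includes any fixed cost, is continuous and convex on $[l^t,u^t]$. A *run* $[h,k]$ costs

$$z_{hk}=\min\ \sum_{t=h}^k f^t(p_t)$$

subject to

$$l^t\le p_t\le u^t\qquad h\le t\le k,\tag{1}$$

$$-\Delta^t_-\le p_{t+1}-p_t\le\Delta^t_+\qquad h\le t<k,\tag{2}$$

$$p_h\le\bar l^h,\qquad p_k\le\bar u^k.\tag{3}$$

This is problem $(ED_{hk})$, and $z_{hk}=+\infty$ if it is infeasible.

A *schedule* is a sequence of admissible runs with $h_1\le k_1<h_2\le\dots\le k_r$. With $k_0=0$ and $h_{r+1}=n+1$, its cost is

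$$\sum_{i=1}^r z_{h_ik_i}+\sum_{i=0}^r\sigma(k_i,h_{i+1}).$$

The numbers $\sigma(k,h)\in\mathbb R\cup\{+\infty\}$ are arbitrary. They express start-up costs and minimum down-times. A run with $1<h\le k<n$ is admissible if its length is at least the minimum up-time $\tau^+$. The admissible runs with $h=1$ or $k=n$ may be listed arbitrarily. The initial state of the unit is expressed through this list, $\sigma(0,\cdot)$ and the limits of period 1. Problem (1UC) asks for a cheapest schedule and its outputs.

As in [9], an arithmetic operation takes unit time. We write $\alpha$ for the inverse Ackermann function.

**Theorem 1.** *Let all limits be integers in $[0,U]$, and let $|f^t|$ and the finite $|\sigma(k,h)|$ be at most $B$, where $U,B\ge1$ are given integers. Let $0<\varepsilon\le1$ and $L=\log_2(2nUB/\varepsilon)$. A deterministic algorithm that accesses the $f^t$ only by evaluation finds a feasible solution of (1UC) within $\varepsilon$ of the optimum, or detects infeasibility, with $O(n^2\alpha(n)L^6)$ evaluations and in $O(n^2\alpha(n)L^7)$ time.*

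Rational limits are covered by scaling.

Call the costs *simple* if they are convex on $\mathbb R$ and lie in a vector space $\mathcal F$ of differentiable functions with two properties:

- $\mathcal F$ contains the affine functions and is closed under translation.
- Sums, differences, translates, values, derivatives at a point, and the least minimizer of a convex member (when it exists) take $O(1)$ time.

Convex quadratics are simple. So are convex quartics, if radicals take unit time.

**Theorem 2.** *For simple costs and arbitrary real limits, all the $z_{hk}$ can be computed, and (1UC) solved exactly, in $O(n^2)$ time. Optimal primal and dual solutions of any feasible $(ED_{hk})$ are then available in $O(k-h+1)$ time.*

**Theorem 3.** *The following bounds hold even for randomized algorithms that succeed with probability $2/3$. In (a) and (b) the setting is that of Theorem 1, with time-invariant limits and $U,B=n^{O(1)}$.*

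*(a) Solving (1UC) within $\varepsilon=1$ requires $\Omega(n^2)$ evaluations, even with zero start-up costs.*

*(b) Computing every $z_{hk}$ within $1$ requires $\Omega(n^3)$ evaluations.*

*(c) With arbitrary $\sigma$, solving (1UC) requires $\Omega(n^2)$ time, even if each $f^t$ is constant.*

## 3 The dynamic programming procedure

Let $C_h$ be the least cost up to and including a start-up at $h$, and $D_k$ the least cost up to a run ending at $k$. Then $D_0=0$,

$$C_h=\min_{k<h}\{D_k+\sigma(k,h)\},\qquad D_k=\min_{[h,k]\text{ admissible}}\{C_h+z_{hk}\},\tag{4}$$

and the optimum is $C_{n+1}$. Given the $z_{hk}$, this takes $O(n^2)$ time, as in [13]. In this section we evaluate (4) without most of the $z_{hk}$, under the assumptions of Theorem 1.

### 3.1 Reduction to integers

We first pass to a problem in which all comparisons are exact. Put $\eta=\varepsilon/(8nB)$ and $Q=\lceil256n^3B^2/\varepsilon^2\rceil$. We claim that restricting outputs to multiples of $1/Q$ raises the cost of a feasible schedule by at most $\varepsilon/2$.

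The polytope (1)–(3) is defined by difference constraints, so its vertices are integral. For each coordinate that is not constant on it, take the midpoint of two vertices that differ in that coordinate. In the average $y$ of these midpoints, every nonconstant coordinate is at least $1/(2n)$ away from $l^t$ and $u^t$.

Replace an optimal point $x$ by $(1-\eta)x+\eta y$. Over the whole schedule this costs at most $2nB\eta=\varepsilon/4$. Now round all coordinates down to multiples of $1/Q$. This preserves (1)–(3) and the constant coordinates. The others stay at least $\eta/(4n)$ away from $l^t$ and $u^t$, where convexity bounds the absolute slope of $f^t$ by $8nB/\eta$. Rounding therefore costs at most $8n^2B/(\eta Q)\le\varepsilon/4$, which proves the claim.

Multiply all limits by $Q$, keeping their names. Let $V=QU$, $P=\{0,\dots,V\}$ and $S=\lceil16nV^2/\varepsilon\rceil$. Replace each finite $\sigma$ by $\lfloor S\sigma\rfloor$, and put

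$$\varphi_t(p)=\lfloor Sf^t(p/Q)\rfloor+p^2\qquad\text{for integers }p\in[l^t,u^t].$$

This sequence is convex, since the second differences of its first term exceed $-2$. After division by $S$, the cost of any solution has changed by at most $(nV^2+2n+1)/S\le\varepsilon/4$. An exact optimum of the new problem is thus $\varepsilon$-optimal for the original one.

Finally, let $A=SB+V^2$ and $M=(4n+3)A$. Make three changes:

- Extend $\varphi_t$ to $P$ with slope $-M$ below $l^t$ and slope $M$ above $u^t$. It remains convex.
- Replace (2) by the cost $\psi_t(p_{t+1}-p_t)$, where $\psi_t(d)=M\operatorname{dist}(d,[-\Delta_-^t,\Delta_+^t])$.
- Replace each infinite $\sigma$ by $M$.

We keep (3), and call the result the *integer problem*. A solution that pays no penalty costs at most $(2n+1)A$, and every other solution costs more. So solving the integer problem also decides feasibility. For the rest of this section, $z_{hk}$, $C_h$ and $D_k$ refer to it. Its data have magnitude $2^{O(L)}$, and every $C_h$ is a finite integer.

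A *dispatch call* returns the value and a solution of

$$\min\Big\{\sum_{t=h}^k\varphi_t(p_t)+\sum_{t=h}^{k-1}\psi_t(p_{t+1}-p_t)-\mu p_k\ :\ p_t\in J_t\Big\},\tag{5}$$

for given nonempty intervals $J_t\subseteq P$ and an integer $\mu$ of magnitude $2^{O(L)}$.

**Proposition 1.** *The integer problem can be solved with $O(n\alpha(n)L^4)$ dispatch calls. The other work is $O(n^2)$, plus $O(L)$ per call.*

The proof takes the rest of this section. We treat many runs through a common period $m$ together. The outputs at $m$ are divided into few intervals, each with a single best start. For each end period, the best interval is then found by bisection.

### 3.2 Bands

For $t\ge h$, let $F_{h,t}(p)$ be $C_h+h/(n+1)$ plus the least cost of periods $h,\dots,t$ with $p_h\le\bar l^h$ and $p_t=p$. The fractional term rules out ties between different starts, and lets us read the start from the value. These functions satisfy the recursion

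$$G_{t+1}(q)=\varphi_{t+1}(q)+\min_{p\in P}\{G_t(p)+\psi_t(q-p)\}.\tag{6}$$

The recursion preserves convexity and commutes with pointwise minima.

A *band system at time $m$* is a list of disjoint nonempty intervals $I_1<\dots<I_r$ of $P$, with labels $h_i\le m$ such that $F_{h_i,m}$ is finite on $I_i$. Let $G_{i,m}$ equal $F_{h_i,m}$ on $I_i$ and $+\infty$ elsewhere. For $t>m$, define $G_{i,t}$ by (6). It is finite and convex on $P$, and its successive differences are integers, bounded in absolute value by some integer $\Lambda=2^{O(L)}$. Put

$$G^*_{i,t}(\mu)=\min_{q\in P}\{G_{i,t}(q)-\mu q\},\qquad\mu\in\{-\Lambda,\dots,\Lambda\}.$$

One dispatch call gives any value of $F_{h,t}$, $G_{i,t}$ or $G^*_{i,t}$.

**Lemma 1.** *For $i<j$ and $t>m$, both $G_{j,t}-G_{i,t}$ and $G^*_{j,t}-G^*_{i,t}$ are nonincreasing.*

*Proof.* We show by induction on $t\ge m$ that

$$G_{i,t}(q)+G_{j,t}(q')\le G_{i,t}(q')+G_{j,t}(q)\qquad\text{for }q<q'.\tag{7}$$

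For $t=m$ the right side is infinite. For $t+1$, let $p$ and $p'$ attain the minimum in (6) for $G_{i,t+1}(q')$ and $G_{j,t+1}(q)$, respectively.

If $p\le p'$, use the transition $p\to q$ for $i$ and $p'\to q'$ for $j$. By convexity of $\psi_t$, this costs no more. If $p>p'$, use $p'\to q$ for $i$ and $p\to q'$ for $j$, and apply (7) at time $t$. This proves (7).

Now let $\mu<\mu'$, and take minimizers for $G^*_{i,t}(\mu')$ and $G^*_{j,t}(\mu)$. Use the smaller one in $G^*_{i,t}(\mu)$ and the larger one in $G^*_{j,t}(\mu')$. If each stays with its band, only the linear terms change, and their sum does not increase. Otherwise each stays with its slope, and (7) applies. Hence $G^*_{i,t}(\mu)+G^*_{j,t}(\mu')\le G^*_{i,t}(\mu')+G^*_{j,t}(\mu)$. ∎

**Lemma 2.** *Let $H$ be a nonempty set of starts before $m$, with known $C_h$. With $O(|H|\alpha(n)L^2)$ calls one can find a band system at time $m$, with $O(|H|\alpha(n))$ bands, such that $\min_iG_{i,m}=\min_{h\in H}F_{h,m}$.*

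*Proof.* Consider first two starts $a<h$, and compare them at time $h$. The function $F_{a,h}-\varphi_h$ is finite and convex. The function $F_{h,h}-\varphi_h$ is constant up to $\bar l^h$ and infinite beyond it. So start $a$ is better on one subinterval of $[0,\bar l^h]$, possibly empty, and above $\bar l^h$. Labelling each output with its better start gives a system of at most four bands at time $h$. It is found with $O(L)$ calls, by bisecting for the minimum of the convex function and then on each side of it.

By Lemma 1, the least index of a best band at time $m$ is nondecreasing in the output. Hence $P$ splits into at most four intervals, on each of which one of $F_{a,m}$, $F_{h,m}$ is the smaller. Bisection finds them with $O(L)$ calls.

For any $s$ starts, the sequence of best starts along $P$ therefore has no subsequence $a,h,a,h,a$ with $a\ne h$. Hart and Sharir [10] proved that such a sequence on $s$ symbols, with no two adjacent terms equal, has length $O(s\alpha(s))$.

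Now halve $H$, treat the halves recursively, and overlay their partitions. On each resulting interval compare the two candidates as above, and then merge neighbours with equal labels. Each of the $O(L)$ levels needs $O(|H|\alpha(n))$ comparisons. ∎

### 3.3 Searching the bands

Fix a band system at time $m$. For $t>m$, regard $G_{i,t}(q)$ and $G^*_{i,t}(\mu)$ as two matrices with rows $i$. In either matrix, for $i<j$, let $x_t(i,j)$ be the first column in which row $j$ is strictly smaller than row $i$, or $+\infty$ if there is none. By Lemma 1, row $j$ stays strictly smaller in all later columns. So $x_t(i,j)$ can be found with $O(L)$ calls.

Call a triple of rows $a<b<c$

- *dead in $G$* at time $t$ if $x_t(b,c)\le x_t(a,b)$ in the first matrix;
- *dead in $G^*$* at time $t$ if $x_t(b,c)<x_t(a,b)$ in the second.

In both cases, in every column, row $a$ or row $c$ is at most row $b$. The key fact is that deadness is monotone in time, in opposite directions for the two matrices.

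**Lemma 3.** *Let $t>m$. A triple dead in $G$ at $t$ is dead in $G$ at $t+1$. A triple dead in $G^*$ at $t+1$ is dead in $G^*$ at $t$.*

*Proof.* Suppose the triple is not dead in $G$ at $t+1$. Then some $q$ has $G_{b,t+1}(q)<G_{a,t+1}(q)$ and $G_{b,t+1}(q)\le G_{c,t+1}(q)$. Let $p$ attain the minimum in (6) for $G_{b,t+1}(q)$. The transition $p\to q$ is also open to $a$ and $c$. Hence $G_{b,t}(p)<G_{a,t}(p)$ and $G_{b,t}(p)\le G_{c,t}(p)$. This gives $x_t(a,b)\le p<x_t(b,c)$, so the triple is not dead at $t$.

Suppose now that the triple is dead in $G^*$ at $t+1$. Then some $\nu$ has

$$G^*_{a,t+1}(\nu)\le G^*_{b,t+1}(\nu),\qquad G^*_{c,t+1}(\nu)<G^*_{b,t+1}(\nu).\tag{8}$$

For every row $i$ we have $G^*_{i,t+1}(\nu)=\min_x\{G_{i,t}(x)+R(x)\}$, where

$$R(x)=\min_{q\in P}\{\psi_t(q-x)+\varphi_{t+1}(q)-\nu q\}$$

is convex and integer-valued. Let $p$ attain the minimum for row $b$.

There is an integer $\mu$, with $|\mu|\le\Lambda$, such that $p$ minimizes both $G_{b,t}(x)-\mu x$ and $R(x)+\mu x$. For $0<p<V$, take

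$$\mu=\max\{G_{b,t}(p)-G_{b,t}(p-1),\ R(p)-R(p+1)\}.$$

At an end of $P$, take the adjacent slope of $G_{b,t}$.

It follows that $G^*_{i,t+1}(\nu)\ge G^*_{i,t}(\mu)+R(p)+\mu p$ for every $i$, with equality for $i=b$. So (8) holds with $(t,\mu)$ in place of $(t+1,\nu)$. Thus $x_t(b,c)\le\mu<x_t(a,b)$. ∎

The next lemma combines elimination in monotone matrices [3] with an event queue, as in kinetic data structures [4].

**Lemma 4.** *Let the system have $r$ bands, and let $K$ be an interval of times after $m$. Choose $G$ or $G^*$, and for each $k\in K$ a column and an interval of rows. The $|K|$ corresponding minima, each in the matrix of its time $k$, can be found with $O((r+|K|)L^3)$ calls.*

*Proof.* Suppose first that every query concerns all rows. Scan $K$ forwards for $G$ and backwards for $G^*$. Keep an ordered list of rows, initially all of them. For every three consecutive rows in the list, find the first time in the scan at which they are dead, if there is one. By Lemma 3, bisection does this with $O(L^2)$ calls.

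On reaching time $k$, delete the middle row of a dead consecutive triple until no such triple remains. By Lemma 3, a deletion changes no column minimum for the rest of the scan. It creates at most two new triples, so $O(r)$ triples are examined in all.

After the deletions, the numbers $x_k(i,j)$ of consecutive rows are nondecreasing along the list. Each column therefore first decreases strictly and then does not decrease. Its minimum is found with $O(L)$ calls. The total is $O(rL^2)$ calls, plus $O(L)$ per query. A heap and a search tree suffice for the bookkeeping.

For general queries, build a balanced binary tree on the rows and run this procedure at each node. Each row lies in $O(L)$ nodes, and each interval of rows is a union of $O(L)$ nodes. ∎

*Proof of Proposition 1.* Let $H$ and $K$ be intervals with $\max H<m<\min K$, and take the bands of Lemma 2. For $k\in K$,

$$\min_{h\in H}\Big\{C_h+\frac h{n+1}+z_{hk}\Big\}=\min_i\ \min_{q\le\bar u^k}G_{i,k}(q).\tag{9}$$

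By convexity, the inner minimum equals $G^*_{i,k}(0)$ if $\bar u^k=V$ or $G_{i,k}(\bar u^k+1)\ge G_{i,k}(\bar u^k)$. Otherwise it equals $G_{i,k}(\bar u^k)$. By Lemma 1, the rows of the first kind form an initial interval, which bisection finds. Two applications of Lemma 4 then give (9) for every $k\in K$. The block $H\times K$ thus takes $O((|H|\alpha(n)+|K|)L^3)$ calls.

It remains to cover the admissible runs by blocks. The $O(n)$ runs with $h=1$, $k=n$ or $k-h\le1$ get one call each. The others are those with $1<h$, $k<n$ and $h<k-\delta+1$, where $\delta=\max\{\tau^+-1,2\}$.

Take a balanced binary tree on $1,\dots,n$. For a node with left child $H'$ and right child $K'$, put

$$H=H'\setminus\{1\},\qquad m=\min K',\qquad K=(K'+\delta-1)\cap[1,n-1].$$

Each remaining run lies in exactly one such block, and $\sum(|H|+|K|)=O(n\log n)$.

Evaluate (4) in order of time, and process each nonempty block as soon as $C_{m-1}$ is known. Its results are needed only for $D_k$ with $k>m$. The minimizing indices give an optimal schedule, and one more call per run gives its outputs. ∎

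## 4 Solving the economic dispatch problems

### 4.1 One problem with arbitrary convex costs

**Proposition 2.** *A dispatch call takes $O(nL^2)$ evaluations and $O(nL^3)$ time.*

We use successive piecewise-linear approximations, in the spirit of [11] and of iterative refinement [1]. Each is solved with search trees, as in [15, 2].

*Proof.* Let $\Phi$ be the objective of (5), $x$ a feasible integer point, and $x^*$ an optimal one. Let $\hat\varphi_t$ interpolate $\varphi_t$ linearly between the following nodes: $x_t$, the points $x_t\pm2^i$ in $J_t$ with $i\ge0$, and the ends of $J_t$. The resulting objective $\hat\Phi$ is convex, and $\hat\Phi\ge\Phi$ at integer points.

If $d=x_t^*-x_t\ne0$, there is a node $x_t+e$ with $1/2<e/d\le1$. By convexity,

$$\hat\varphi_t(x_t+d/2)-\varphi_t(x_t)\le\frac d{2e}\big(\varphi_t(x_t+e)-\varphi_t(x_t)\big)\le\frac12\big(\varphi_t(x_t^*)-\varphi_t(x_t)\big).$$

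The other terms are convex, so $\hat\Phi((x+x^*)/2)\le(\Phi(x)+\Phi(x^*))/2$.

Minimize $\hat\Phi$ over real outputs by the recursion (6). Each value function is convex and piecewise linear, with integer breakpoints. Store its segments in a balanced tree, with subtree lengths and lazily applied slope offsets. One period requires three operations:

- Infimal convolution with $\psi_t$ on $[-V,V]$ inserts at most three segments in order of slope.
- Restriction to $J_{t+1}$ removes a prefix and a suffix.
- Adding $\hat\varphi_{t+1}$ takes $O(L)$ splits and range additions.

Each tree operation costs $O(\log(nL))=O(L)$. The positions of the inserted segments determine an optimal integer $p_t$ from an integer $p_{t+1}$. So we obtain an integer point minimizing $\hat\Phi$ over the reals, with $O(nL)$ evaluations and in $O(nL^2)$ time. This includes computing the floors in $\varphi_t$ by bisection.

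Moving to this point at least halves $\Phi(x)-\Phi(x^*)$. The gap is an integer, initially $2^{O(L)}$, so it vanishes after $O(L)$ rounds. ∎

Section 3.1 and Propositions 1 and 2 prove Theorem 1.

### 4.2 All problems with simple costs

We return to the original data and prove Theorem 2. The method of [9] updates $O(n)$ value functions, each with $O(n)$ pieces, in every period. We show that the graphs of their derivatives cross like lines. A step then amounts to inserting a line into an arrangement, which takes linear time by the method of [5, 7].

**Elementary steps.** For fixed $h$, propagating the interval of feasible outputs identifies the infeasible $(ED_{hk})$ in $O(n)$ time.

In a feasible problem, the optimal multipliers form a flow on the periods and one ground node, with supplies $(f^t)'(p_t)$. After cycles are cancelled, each multiplier is less than

$$M'=1+\sum_t\max\{|(f^t)'(l^t)|,\ |(f^t)'(u^t)|\}.$$

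So (1) can be replaced by the penalty $M'\operatorname{dist}(p_t,[l^t,u^t])$ without changing the optimal solutions. The same is true when $p_k\le\bar u^k$ is omitted. Each penalized cost is coercive.

We maintain a collection of closed convex functions $Z$. A *step* transforms all of them and then adds a new one, its *seed*. There are two kinds.

- A *ramp step* replaces $Z(q)$ by $\min\{Z(p):-\Delta_-\le q-p\le\Delta_+\}$. Its seed is the zero function.
- A *cost step at $c$* adds a finite convex function that equals $\gamma^-$ left of $c$ and $\gamma^+$ right of $c$, where $\gamma^\pm\in\mathcal F$ are convex. Its seed is $0$ at $c$ and $+\infty$ elsewhere.

Period $t$ consists of five steps:

1. A ramp step with limits $\Delta_\pm^{t-1}$.
2. A cost step at $\bar l^t$, adding $0$.
3. A cost step at $l^t$, adding $f^t(p)+M'(l^t-p)^+$.
4. A cost step at $u^t$, adding $M'(p-u^t)^+$.
5. A cost step at $\bar u^t$, adding $0$.

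One more ramp step follows period $n$. The first and last ramp steps have zero limits. At every ramp step, all existing functions are coercive.

**Curves.** Represent $Z$ by its curve

$$\Gamma(Z)=\{(p,\lambda)\in\mathbb R\times[-\infty,+\infty]:Z'_-(p)\le\lambda\le Z'_+(p)\}.$$

Both derivatives are taken as $-\infty$ left of the domain and $+\infty$ right of it. The curve is a chain in the componentwise order, and $Z'_-$ is left-continuous [14, Theorem 24.1].

For the current step, put $\theta(p,\lambda)=\lambda$ if it is a ramp step, and $\theta(p,\lambda)=p-c$ if it is a cost step. Each curve has a first point $y$ with $\theta\ge0$, which we call its *cut point*. In a ramp step it is $(p^*,0)$, where $p^*$ is the least minimizer. In a cost step it is $(c,Z'_-(c))$.

A pair $(d,g)\in\mathbb R\times\mathcal F$ acts on a point and its function value $z$ by

$$(p,\lambda,z)\mapsto(p+d,\ \lambda+g'(p),\ z+g(p)).$$

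These maps form a group whose operations take $O(1)$ time. A ramp step has *branches* $T^-=(-\Delta_-,0)$ and $T^+=(\Delta_+,0)$. A cost step has branches $T^\pm=(0,\gamma^\pm)$.

A step moves the part of each curve up to $y$ by $T^-$, and the part from $y$ on by $T^+$. It joins them by the segment from $T^-y$ to $T^+y$. This segment lies on the curve of the seed, and the function value is constant along it. For ramp steps, these are the three cases of [9, Section 4].

**The diagram.** Curves may overlap, so we record their crossings in a separate drawing. A *wire* is a path in an auxiliary plane that meets each horizontal line once. Each function is represented by two wires, called *twins*. Twins do not meet, any other two wires cross exactly once, and no three share a point.

Crossings are *vertices*, and they divide the wires into *edges*. Each vertex has a *position*, which is a point on the curves of both its wires. We maintain two invariants.

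**(I1)** Positions are nondecreasing upward along each wire. Thus each edge corresponds to an arc of its curve, possibly a single point.

**(I2)** Let wire $a$ be left of wire $b$ below their crossing $w$. Let $x\in\Gamma_a$ and $x'\in\Gamma_b$ be incomparable. Then either both precede the position of $w$ and $p(x)<p(x')$, or both follow it and $p(x)>p(x')$.

To perform a step, call a vertex *low* if its position has $\theta<0$, and *high* otherwise. By (I1), the low vertices come first on each wire. Crossings of disjoint pairs of wires can be reordered, so the diagram can be drawn with a horizontal line $\ell$ separating low from high vertices. This line meets one *cut edge* on each wire $a$, and the arc of that edge contains the cut point $y_a$.

Draw the new twins along $\ell$, rising slightly. They go from left to right in a ramp step, and from right to left in a cost step. Prolong them outside all other wires. Move the positions of low vertices by $T^-$ and those of high vertices by $T^+$. Give the lower and upper new vertices on wire $a$ the positions $T^-y_a$ and $T^+y_a$.

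**Lemma 5.** *A step preserves (I1) and (I2).*

*Proof.* On old wires, (I1) is immediate. For the new wires, let $a$ be left of $b$ on $\ell$. We need $p(y_a)\le p(y_b)$ in a ramp step, and $\lambda(y_a)\ge\lambda(y_b)$ in a cost step. Twins have equal cut points, so assume that $a$ and $b$ cross at $w$.

Suppose the inequality fails. In a ramp step, take $x'=y_b$ and a point $x\in\Gamma_a$ with $p(y_b)<p(x)<p(y_a)$. In a cost step, take $x=y_a$ and, by left-continuity, a point $x'\in\Gamma_b$ with $p(x')<c$ and $\lambda(x')>\lambda(x)$. In both cases the points are incomparable and $p(x)>p(x')$. One of them has $\theta<0$ and the other has $\theta=0$.

If $w$ is high, then $a$ is left of $b$ below $w$. By (I2) both points follow $w$, so both have $\theta\ge0$. If $w$ is low, then $b$ is left of $a$ below $w$. Both points then precede $w$, so both have $\theta<0$. Either case is a contradiction.

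Next consider (I2) for two old wires. A step keeps one coordinate, and adds to the other an amount that is nondecreasing in the kept one. So incomparable new points come from incomparable old points in the same relative position. Suppose the old points precede $w$. Their kept coordinates differ, so one is strictly smaller than that of $w$. That point still precedes $w$ after the step. So does the other, since the two are incomparable. The case where both follow $w$ is symmetric.

Finally, let $x$ on an old curve be incomparable with $x'$ on the curve of the seed. In a ramp step, $p(x')<p(x)$ forces $\theta(x)<0$, and $p(x')>p(x)$ forces $\theta(x)>0$. In a cost step these signs are reversed. The new crossing has $\theta=0$, and the new wire starts on the left in a ramp step and on the right in a cost step. This gives (I2). ∎

**Implicit updates.** The edges of the new wires, and the edges between the two new twins, have the current step as their *origin*. The other two parts of a cut edge keep its origin.

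Let $\Pi(e)=(d,g)$ be the product of the branches applied to edge $e$ after its origin. By induction, the arc of $e$ is a subarc of the image under $\Pi(e)$ of the seed curve of its origin. This image is the curve of the convex function $g(\cdot-d)$, or of a function with a one-point domain. The cut point on a cut edge is also the first point of this image with $\theta\ge0$. It is therefore found from $\Pi(e)$ in $O(1)$ time.

Each edge stores the constant function value $\kappa$ that its arc had at its origin. At a point of the arc with finite $\lambda$, the current value is $\kappa+g(p-d)$.

We also keep track of the initial output of one trajectory attaining this value. If the origin of the edge is the step that created its wire, this output is $p-d$. Otherwise it is the initial output at the cut point from which the edge arose, and we store it with the edge. Arcs created at infinite $\lambda$ stay there and need no such data.

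The products $\Pi(e)$ and the positions are not stored. Instead, a vertex with position $w$ stores

$$\Pi(e)^{-1}\Pi(e')\quad\text{and}\quad\Pi(e)^{-1}w\qquad\text{for its incident edges }e,e'.\tag{10}$$

A step applies the same branch to an old vertex and to its four edges. Hence *the data (10) never change*. Given $\Pi(e)$ for one edge at a vertex, we recover the position and the other three products in $O(1)$ time.

**Lemma 6.** *With $N$ wires, a step can be performed, and all its cut points found, in $O(N)$ time.*

*Proof.* The case $N\le2$ is trivial. Otherwise the diagram is connected, and so is the boundary of each face.

The edges of a newest wire have $\Pi$ equal to the identity. Walk along that wire to find its cut edge. Then walk around an adjacent face, computing products and positions from (10), to find the next cut edge. Continue in this way in both directions along $\ell$. Given the products of the cut edges, the new edges and vertices are built in $O(N)$ time.

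It remains to bound the total size of the faces met by $\ell$. We use the horizon argument of [6]. Number the wires from left to right on $\ell$. The face between wires $i$ and $i+1$ consists of the points right of wires $1,\dots,i$ and left of all others. Consider a vertex of this face above $\ell$, where wires $a<b$ cross.

- If $a\le i<b$, it is the top of the face.
- If $b\le i$, it is the first crossing above $\ell$ of $b$ with a wire of smaller number. After an earlier one, $b$ would stay left of that wire and could not touch the face.
- If $i<a$, it is likewise the first crossing above $\ell$ of $a$ with a wire of larger number.

Over all these faces, there are thus at most $3N$ vertices above $\ell$, and likewise below. Each lies on at most four faces. ∎

*Proof of Theorem 2.* By Lemma 6, the $5n+1$ steps take $O(n^2)$ time.

Fix a feasible $(ED_{hk})$. Consider the functions created by steps 1 and 2 of period $h$, and their cut points at step 5 of period $k$ and at the next ramp step. They solve the four penalized problems in which each constraint of (3) is either omitted or made an equality. For each we obtain the value, and the outputs $p_h,p_k$ of one optimal solution.

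The only exception is a cut point with infinite $\lambda$, which can occur only when both constraints are equalities. That problem is then infeasible, or else $\bar u^k=\bar l^h-\sum_{t=h}^{k-1}\Delta_-^t$. In the latter case its only trajectory ramps down at the full rate. Running sums give the costs of all such trajectories in $O(n^2)$ time.

We claim that $z_{hk}$ is the least value among the computed solutions that satisfy (3). Choose an optimal $x$ whose set $E$ of tight constraints in (3) is maximal. By convexity, $x$ is optimal when those in $E$ are equalities and the others are omitted. So the solution $x'$ computed for that problem has the same value. If $x'$ violated (3), the segment from $x$ to $x'$ would contain an optimal solution with a larger tight set. This proves the claim, and (4) now solves (1UC) in $O(n^2)$ time.

The same argument without $p_k\le\bar u^k$ gives an optimal last output $p^*_{hk}$ for that relaxation. The backward pass of [9] then recovers a primal solution of $(ED_{hk})$. Starting from its known $p_k$, it takes $p_t$ to be the projection of $p^*_{ht}$ onto $[p_{t+1}-\Delta_+^t,\ p_{t+1}+\Delta_-^t]$.

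For the dual solution, the optimality conditions read

$$\xi_t=\xi_{t-1}+(f^t)'(p_t)+\nu_t,\qquad\xi_{h-1}=\xi_k=0.$$

The active constraints restrict each net ramping multiplier $\xi_t$ and each net bound multiplier $\nu_t$ to an interval. A forward pass computes the interval of attainable $\xi_t$, and a backward pass selects values. Both take $O(k-h+1)$ time. ∎

## 5 Lower bounds

We prove Theorem 3 by hiding a small change in one cost function. Let $n=3s$ and $U=7n^3$. Take $l^t=0$, $u^t=\bar l^t=\bar u^t=U$, $\Delta^t_\pm=1$, and

$$f^t(p)=(p-b_t)^2+c_t,\qquad b_t\in[0,U].$$

The *level* of a run is the mean $y$ of its $b_t$. Suppose $n\le y\le U-n$. Every feasible trajectory stays within $n$ of its own mean $\bar p$. Translating it to have mean $y$ keeps it feasible and saves $(k-h+1)(\bar p-y)^2$. So an optimal trajectory stays within $n$ of $y$. A trajectory that reaches distance $4n$ from $y$ costs at least $9n^2$ more than the optimum.

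Define

$$\beta(x)=\begin{cases}2n^2-x^2&|x|\le n,\\(2n-|x|)^2&n\le|x|\le2n,\\0&|x|\ge2n.\end{cases}$$

The *perturbation* $(t,y)$ subtracts $\beta(p-y)$ from $f^t(p)$. The result is convex, since $\beta$ is continuously differentiable and $\beta''\le2$ on each piece. A run through $t$ with level $y$ becomes cheaper by at least $n^2$. A run whose level lies in $[n,U-n]$ and differs from $y$ by at least $6n$ keeps its value. No run gains more than $2n^2$.

Let $Y$ be a set of levels at mutual distance at least $6n$. Choose a perturbation uniformly at random with $s<t\le2s$ and $y\in Y$. One evaluation distinguishes at most one perturbed instance from the unperturbed one. So a deterministic algorithm with $q$ evaluations gives one common answer on all but $q$ perturbed instances. It identifies $y$ with probability at most $(q+s)/(s|Y|)$. By averaging, a randomized algorithm that identifies $y$ with probability $2/3$ needs

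$$q\ge\tfrac23s|Y|-s.\tag{11}$$

*Proof of (a).* Let the admissible runs be those of length at least $2s$, and let start-ups be free. A schedule then has at most one run. Put $b_t=6n$ for $t\le2s$, and $b_t=6n(1+2s)$ afterwards. For $i=0,\dots,s$, the run $W_i=[i+1,i+2s]$ has level $6n(1+i)$.

Let $\zeta_i\in[0,nU^2]$ be the value of $W_i$ without the constants $c_t$, and let $\rho=nU^2+2n^2$. For $i=1,\dots,s$, set

$$c_i=\rho,\qquad c_{s+i}=-2\rho,\qquad c_{2s+i}=\rho+\zeta_{i-1}-\zeta_i.$$

Every $W_i$ then costs $\zeta_0-s\rho$, which is less than the zero cost of staying off. A longer run contains some $W_i$ together with further periods, each having $c_t\ge2n^2$. It costs at least $\zeta_0-s\rho$ even after a perturbation.

So a solution within $1$ of the perturbed optimum uses exactly the run $W_i$ of level $y$, and identifies $y$. Apply (11) with $|Y|=s+1$. ∎

*Proof of (b).* Put $c_t=0$, with $b_t=n$ for $t\le2s$ and $b_t=n+6n^3$ afterwards. There are $\Omega(s^2)$ coprime pairs $(i,j)$ with $s<i\le2s$ and $1\le j\le s$. The run $[2s+1-i,\,2s+j]$ contains the middle third of the horizon and has level $n+6n^3j/(i+j)$.

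Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so these levels are at least $6n$ apart. A perturbation changes exactly one of the corresponding table entries, by at least $n^2>2$. A table accurate within $1$ therefore identifies $y$. Apply (11) with $|Y|=\Omega(s^2)$. ∎

*Proof of (c).* Let every run be admissible, and let $f^t$ be $2$ in the middle third and $0$ elsewhere. Put $\sigma(0,1)=\sigma(n,n+1)=0$. For $1\le k\le s$ and $2s<h\le n$, put $\sigma(k,h)=2$, except for one unknown pair with value $0$. All other entries are infinite. The optimal schedule identifies this pair, and finding one marked entry among $s^2$ takes $\Omega(s^2)$ inspections. ∎

## 6 Conclusions

For convex costs given by evaluation and integer limits, the complexity of solving (1UC) within $\varepsilon$ is quadratic in $n$, up to logarithmic factors. Reaching this bound requires giving up the table of dispatch values, which needs cubically many evaluations. For simple costs the table itself takes $O(n^2)$ time, in place of the $O(n^3)$ of [9]. In that case (4) also accepts arbitrary extra costs or restrictions on individual runs, such as maximum up-times, within the same bound.

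Our results are worst-case operation counts. We have not implemented the algorithms or tried to minimize the power of $L$. Both algorithms rely on all runs sharing the same data in each period, so they do not cover the extension in [9] where these data depend on the time since start-up.

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *Proceedings of SODA*, 2019.

[2] P.K. Agarwal, J.M. Phillips, and B. Sadri. Lipschitz unimodal and isotonic regression on paths and trees. In *Proceedings of LATIN*, 2010. arXiv:0912.5182.

[3] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

[4] J. Basch, L.J. Guibas, and J. Hershberger. Data structures for mobile data. *Journal of Algorithms*, 31:1–28, 1999.

[5] B. Chazelle, L.J. Guibas, and D.T. Lee. The power of geometric duality. *BIT*, 25:76–90, 1985.

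[6] H. Edelsbrunner and L.J. Guibas. Topologically sweeping an arrangement. *Journal of Computer and System Sciences*, 38:165–194, 1989.

[7] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363, 1986.

[8] W. Fan, X. Guan, and Q. Zhai. A new method for unit commitment with ramping constraints. *Electric Power Systems Research*, 62:215–224, 2002.

[9] A. Frangioni and C. Gentile. Solving nonlinear single-unit commitment problems with ramping constraints. *Operations Research*, 54:767–775, 2006.

[10] S. Hart and M. Sharir. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6:151–177, 1986.

[11] D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

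[12] R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27:519–533, 2017.

[13] K. Pan, K. Zhou, and Y. Guan. Polynomial time algorithms and extended formulations for unit commitment problems. arXiv:1608.00042, 2016.

[14] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] P. Tseng and Z.-Q. Luo. On computing the nested sums and infimal convolutions of convex piecewise-linear functions. *Journal of Algorithms*, 21:240–266, 1996.

[16] R.H. Wuijts, M. van den Akker, and M. van den Broek. An improved algorithm for single-unit commitment with ramping limits. *Electric Power Systems Research*, 190:106720, 2021.
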